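\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,algorithm,algpseudocode}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\opb}{\mathsf{b}}
\newcommand{\opd}{\mathsf{d}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\opS}{\mathsf{S}}
\newcommand{\wn}[1]{\|#1\|_{\lambda}}

\title{\LARGE \bf Keeping the Regularizer at One Agent: A Sharp Trade-off between Memory and Rate in Multi-agent Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ agents minimizes a sum of private smooth and strongly convex costs plus a convex regularizer. The Distributed Newton ADMM (DN-ADMM) assigns the regularizer to a single agent, and we ask what this choice costs. We consider stationary methods, which repeat a fixed program tuned to the size and the spectral gap of the network. When all agents know the regularizer, such methods converge at a rate independent of $n$. Suppose that only one agent knows it, and that each of the others stores $r\geq2$ vectors and queries its cost once per iteration. We prove that the best worst-case number of iterations per digit of accuracy is then $\Theta(n^{1/r})$. The lower bound holds on networks arbitrarily close to exact averaging, for any fixed number of communication rounds per iteration, and for any finite memory at the distinguished agent. With several queries per iteration, it holds with exponent $1/(2r)$. The upper bound is attained by a single-loop method. With three stored vectors it needs $O(n^{1/3})$ iterations per digit, whereas DN-ADMM of fixed order needs $\Omega(\sqrt n)$ on regular graphs under every tuning.
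\end{abstract}

\section{INTRODUCTION}
Regularized estimation over a network leads to the problem
\begin{gather}
\hat x_\star=\underset{\hat x\in\R^d}{\text{argmin}}\,\bigg\{\sum_{i=1}^n f^i(\hat x)+g(\hat x)\bigg\},\label{prob}
\end{gather}
where $f^i$ is a smooth cost known to agent $i$ and $g$ is a convex penalty or constraint. DN-ADMM, introduced by Li, Freris, Voulgaris and Stipanovi\'c \cite{dn}, lets one agent $l$ carry out all computations involving $g$, and so does its successor DRUID \cite{druid}. We call this agent the \emph{anchor} and the others \emph{ordinary}. The arrangement saves proximal evaluations, and it is unavoidable when $g$ is private. However, the rate proved in \cite{dn} involves an eigenvalue that is at most $1/n$ on every unweighted graph. Is this loss due to the analysis, to ADMM, or to having a single anchor?

Existing results do not decide this. If all agents know $g$, proximal primal-dual methods converge linearly at a rate that depends on the condition number and the spectrum of the weights, but not on $n$ \cite{p2d2}. If agents hold different nonsmooth terms, dimension-free linear convergence is impossible in general \cite{arys}. A single anchor lies between these cases. Lower bounds based on graph distance \cite{scaman} can show at most a logarithmic dependence on $n$, since a network with a fixed spectral gap has diameter $O(\log n)$. Leader-follower consensus is known to scale poorly \cite{pirani}, \cite{tegling}, but these results concern particular protocols. In centralized optimization, lower bounds whose exponent depends on the memory of a stationary method appear in \cite{arjevani}, with the condition number as the large parameter.

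We show that the loss is inherent and that its size is set by the memory of the ordinary agents. With $r$ stored vectors and one query per iteration, the optimal time constant is of order $n^{1/r}$ (Theorems 1 and 2). In particular, no stationary method with bounded resources has a time constant polylogarithmic in $n$. To our knowledge, this is the first polynomial separation between a shared and an anchored regularizer for a general class of methods.

Our model extends the state-space description of \cite{svl}. The algorithm combines higher-order dynamic average consensus \cite{zhu} with gradient tracking, and is analyzed in weighted norms as in \cite{nos}. The lower bound starts from the gain-margin argument of robust control \cite{tannenbaum}, applied to optimization in \cite{ups}. Its main new ingredient is a family of networks that have different average curvature, yet look exactly alike to the anchor at one frequency.

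{\it Notation}: Superscripts index agents, subscripts $t$ index iterations, and $[n]=\{1,\dots,n\}$. We write $\one$ for the all-ones vector, $e^l$ for the $l$-th coordinate vector, and $J=\one\one^\top/n$. Matrices of order $n$ act blockwise on $(\R^d)^n$, and $\bar u=\frac1n\sum_iu^i$. Unmarked norms are Euclidean or spectral.

\section{PRELIMINARIES}
\subsection{Problem formulation}
Fix $n\geq2$, $0<m<M$ and $0<\sigma<1$. Put $\kappa=M/m$, $\gamma=1-\sigma$ and $F(x)=\sum_if^i(x^i)$. An \emph{instance} consists of costs and a weight matrix as follows.

{\it Assumption 1}. Each $f^i$ is twice differentiable with $mI\preceq\nabla^2f^i\preceq MI$, and $g$ is proper, closed and convex.

{\it Assumption 2}. The matrix $W\in\R^{n\times n}$ is symmetric and entrywise nonnegative, $W\one=\one$, and $\|W-J\|\leq\sigma$.

Agents $i$ and $j$ are neighbors when $W^{ij}>0$.

\subsection{Stationary methods}
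In a \emph{stationary method}, each agent executes in every iteration a fixed finite list of instructions on vectors in $\R^d$. There are four kinds:
\begin{enumerate}
\item a linear combination with fixed scalar coefficients;
\item an \emph{averaging}, in which every agent $i$ submits a vector $p^i$ and receives $\sum_jW^{ij}p^j$;
\item a \emph{query} of the agent's own cost, which returns one of
\begin{gather*}
\nabla f^i(x),\quad\prox_{cf^i}(x),\quad(\nabla^2f^i(x)+cI)^{-1}v,\\
x-(\nabla^2f^i(x)+cI)^{-1}(\nabla f^i(x)+v),
\end{gather*}
for available vectors $x,v$ and a fixed $c\geq0$;
\item at the anchor only, $\prox_{cg}(x)$ for a fixed $c>0$.
\end{enumerate}
Here $\prox_{cg}(x)=\text{argmin}_u\{cg(u)+\frac12\|u-x\|^2\}$. All ordinary agents run the same list and carry $r$ vectors from one iteration to the next. The anchor has its own list and any finite memory. We denote by $k$ the number of averagings per iteration, which may be sequential, and by $q$ the number of proximal evaluations of $g$; we take $r,k,q\geq1$. The lists may depend on $n,\sigma,m,M$, but not otherwise on the instance. A method is \emph{single-query} if an ordinary agent makes at most one query per iteration.

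The \emph{state} $\Xi_t$ collects all carried vectors, and each agent designates one computed vector as its estimate $x_t^i$. A method \emph{has time constant} $T\geq1$ on an instance if
\begin{itemize}
\item from every initial state, $\Xi_t$ has a limit $\Xi_\infty$, and $\limsup_t\|\Xi_t-\Xi_\infty\|^{1/t}\leq1-1/T$;
\item from the zero state, $x_t^i\to\hat x_\star$ for all $i$.
\end{itemize}
Thus a digit of accuracy asymptotically takes $O(T)$ iterations. The limit may depend on the initial state, which allows conserved quantities such as the sum of the dual variables. If the iteration is affine, comparing two runs shows that
\begin{gather}
\text{every eigenvalue is $1$ or has modulus $\leq1-1/T$.}\label{spec}
\end{gather}

\subsection{The rate of DN-ADMM}
Let $L$ be the Laplacian of a connected graph, $L_{\text{dia}}$ its diagonal, and $L_g=L+e^l(e^l)^\top$. The smallest eigenvalue of $L_g$ satisfies $\lambda_{\min}\leq\one^\top L_g\one/n=1/n$. Put
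\begin{align*}
H_t&=\nabla^2F(x_t)+\tfrac1\mu L_g+\epsilon I,\\
D_t&=\nabla^2F(x_t)+\tfrac1\mu\big(2L_{\text{dia}}+e^l(e^l)^\top\big)+\epsilon I,
\end{align*}
and $\hat H_t^{-1}=\sum_{j=0}^K(I-D_t^{-1}H_t)^jD_t^{-1}$. DN-ADMM of order $K$ \cite{dn} is the iteration
\begin{align*}
\theta_{t+1}&=\prox_{\mu g}(x^l_t+\mu y_t),\\
x_{t+1}&=x_t-\hat H_t^{-1}\big[\nabla F(x_t)+\tfrac1\mu Lx_t+\phi_t\\
&\qquad\qquad\qquad+e^l\big(y_t+\tfrac1\mu(x_t^l-\theta_{t+1})\big)\big],\\
\phi_{t+1}&=\phi_t+\tfrac1\mu Lx_{t+1},\\
y_{t+1}&=y_t+\tfrac1\mu\big(x^l_{t+1}-\prox_{\mu g}(x^l_{t+1}+\mu y_t)\big).
\end{align*}
On a $\Delta$-regular graph, with $W=I-L/\Delta$, this is a stationary program with $r=2$, $k=K+2$ and $q=2$. It is single-query when $K=0$. Tuning does not remove its dependence on $\lambda_{\min}$.

{\it Proposition 1}. On a connected $\Delta$-regular graph, let
\begin{gather*}
T_0=\frac14\sqrt{\frac{\kappa\Delta}{(K+1)\lambda_{\min}}}\geq\frac14\sqrt{\frac{\kappa\Delta n}{K+1}},
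\end{gather*}
and suppose $T_0\geq2$. For all $\mu>0$ and $\epsilon\geq0$, there are costs satisfying Assumption 1 on which DN-ADMM has no time constant smaller than $T_0$.

{\it Proof}: See Appendix.

\section{Cascaded tracking and distributed implementation}
\subsection{Cascaded tracking}
We let the anchor run the proximal gradient method on a variable $\theta_t$, while the network distributes $\theta_t$ and returns the average gradient. Both tasks use the dynamic consensus stage
\begin{gather}
p_t=u_t-\xi_t,\qquad\xi_{t+1}=\xi_t+(I-W)p_t,\label{stage}
\end{gather}
with input $u$, output $p$, and one stored vector per agent. Let $\opb$ be the delay, $(\opb u)_t=u_{t-1}$ with $u_{-1}=0$, and put
\begin{gather*}
\opd=1-\opb,\qquad\opR=\sum_{j\geq0}(W^j-J)\opb^j.
\end{gather*}
Since $p_{t+1}=Wp_t+u_{t+1}-u_t$, we have
\begin{gather}
p_t=\big((J+\opR\opd)u\big)_t-W^t\xi_0.\label{filter}
\end{gather}
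Moreover $J\opR=\opR J=0$, so $j$ stages in series have the transfer operator $J+(\opR\opd)^j$.

To move the network average to $\theta_t$, the anchor must inject $n\theta_t$. This disturbs its neighbors, and their gradients echo the disturbance back. For signals that vary on a time scale $T$, each stage attenuates the echo by a factor of order $1/T$. With $r$ stages in the loop, the echo has relative size $n/T^r$, which suggests $T\approx n^{1/r}$. To suppress faster components, the anchor applies $r-1$ times the smoother
\begin{gather*}
\opS=\zeta\sum_{j\geq0}(1-\zeta)^j\opb^j.
\end{gather*}

\subsection{Distributed implementation}
Algorithm 1 uses one stage to distribute $\theta_t$ and $r-1$ stages to collect gradients. Its parameters are
\begin{gather}
\nu=n^{1/r},\quad\zeta=\frac{\gamma}{6\nu},\quad G=\frac{16r\nu M}{\gamma},\quad\eta=\frac1{4G}.\label{par}
\end{gather}
It is single-query with $k=r$ and $q=1$, and all $r$ messages travel in one communication round. The anchor stores $r$ additional vectors.

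\begin{algorithm}[t]
\caption{Cascaded tracking of order $r\geq2$ at agent $i$}
Zero initialization. Parameters as in (\ref{par}).
\begin{algorithmic}[1]
\For{$t=0,1,2,\ldots$}
\State $x_t^i=p_t^i(1)=n(e^l)^i\theta_t-\xi_t^i(1)$.
\State $p_t^i(2)=\nabla f^i(x_t^i)-\xi_t^i(2)$.
\State $p_t^i(j)=p_t^i(j-1)-\xi_t^i(j)$ for $j=3,\dots,r$.
\State Exchange $p_t^i(1),\dots,p_t^i(r)$ with neighbors.
\State $\xi_{t+1}^i(j)=\xi_t^i(j)+((I-W)p_t(j))^i$ for $j\in[r]$.
\If{$i=l$}
\State $s_t(1)=p_t^l(r)$.
\For{$j=2,\dots,r$}
\State $s_t(j)=(1-\zeta)s_{t-1}(j)+\zeta s_t(j-1)$.
\EndFor
\State $\theta_{t+1}=\prox_{\eta g/n}(\theta_t-\eta s_t(r))$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{CONVERGENCE ANALYSIS}
We first bound the time constant of Algorithm 1, and then show that its dependence on $n$ cannot be improved.

\subsection{Upper bound}
Let $\bar f=\frac1n\sum_if^i$, and let $\varepsilon_t=s_t(r)-\nabla\bar f(\theta_t)$ be the gradient error at the anchor. For a horizon $t_1$, define
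\begin{gather*}
\lambda=\Big(1+\frac{m}{10G}\Big)^{-1/2},\qquad\wn{u}^2=\sum_{t=0}^{t_1}\lambda^{-2t}\|u_t\|^2.
\end{gather*}
Since $G\geq32M$, we have $\frac m{21G}\leq1-\lambda\leq\frac m{20G}$. The letter $C$ denotes constants that may depend on the instance and the initial state, but not on $t_1$.

{\it Lemma 1}. If $\bar\xi_0(j)=0$ for all $j\in[r]$, then $\wn{\varepsilon}\leq G\wn{\opd\theta}+C$.

{\it Proof}: See Appendix.

{\it Theorem 1}. For every $r\geq2$ and on every instance, Algorithm 1 has time constant
\begin{gather*}
T=336\,\frac{\kappa}{\gamma}\,r\,n^{1/r}.
\end{gather*}

{\it Proof}: Suppose first that all $\bar\xi_0(j)$ vanish, as they do in the zero state. Let $\psi=\bar f+g/n$, $V_t=\psi(\theta_t)-\psi(\hat x_\star)$ and $\delta_t=\theta_{t+1}-\theta_t$. The vector $-4G\delta_t-s_t(r)$ is a subgradient of $g/n$ at $\theta_{t+1}$. Together with the smoothness of $\bar f$, this gives for $t\geq1$
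\begin{align*}
V_{t+1}&\leq V_t-(4G-\tfrac M2)\|\delta_t\|^2+\|\varepsilon_t\|\|\delta_t\|\\
&\leq V_t-3G\|\delta_t\|^2+\tfrac1{2G}\|\varepsilon_t\|^2.
\end{align*}
Also, $\nabla\bar f(\theta_{t+1})-\nabla\bar f(\theta_t)-4G\delta_t-\varepsilon_t$ belongs to $\partial\psi(\theta_{t+1})$ and has norm at most $4G\|\delta_t\|+\|\varepsilon_t\|$. By strong convexity,
\begin{gather*}
2mV_{t+1}\leq20G^2\|\delta_t\|^2+5\|\varepsilon_t\|^2.
\end{gather*}
Dividing by $20G$ and adding the previous inequality, we get
\begin{gather*}
\lambda^{-2}V_{t+1}\leq V_t-2G\|\delta_t\|^2+\tfrac3{4G}\|\varepsilon_t\|^2.
\end{gather*}
Multiply by $\lambda^{-2t}$ and sum over $1\leq t\leq t_1$. Since $\delta_t=(\opd\theta)_{t+1}$, and $\wn{\varepsilon}^2\leq2G^2\wn{\opd\theta}^2+C$ by Lemma 1,
\begin{gather*}
\lambda^{-2t_1-2}V_{t_1+1}+\big(2\lambda^2-\tfrac32\big)G\wn{\opd\theta}^2\leq C.
\end{gather*}
As $\lambda^2>3/4$, we obtain $V_t=O(\lambda^{2t})$ and $\|\theta_t-\hat x_\star\|=O(\lambda^t)$. The remaining variables arise from $\theta$ through Lipschitz maps and filters whose impulse responses decay at rate at most $\max\{\sigma,1-\zeta\}<\lambda$. They therefore converge at rate $\lambda$, and $x_t^i\to\hat x_\star$ by (\ref{filter}).

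For a general initial state, the averages $\bar\xi(j)$ are conserved. Subtracting them from the $\xi_t^i(j)$ gives a run with zero averages for the costs $f^i(x-\bar\xi(1))-\sum_{j\geq2}\bar\xi(j)^\top x$. These costs satisfy Assumption 1, so the state again converges at rate $\lambda$. Finally, $1/(1-\lambda)\leq21G/m=T$. \QEDB

\subsection{Lower bound}
Fix a stationary method that has time constant $T$ on every instance. We test it with $d=1$ and
\begin{gather}
f^i(x)=\tfrac{h^i}2x^2-(e^l)^ix,\qquad g(x)=\tfrac{n\omega}2x^2,\label{test}
\end{gather}
where $h^i\in\{m,M\}$, $h^l=m$ and $\omega\geq0$. The solution is $1/(n(\bar h+\omega))$. The iteration is affine, with linear part $\bA(\omega)$.

Each proximal evaluation of $g$ multiplies by a gain $1/(1+cn\omega)$. Let $\pi(\omega)$ be the product of the $q$ denominators. Each gain enters $\bA$ through a term of rank at most one, so $\det(zI-\bA)$ is affine in each gain. Hence $\pi(\omega)\det(zI-\bA(\omega))$ is a polynomial of degree at most $q$ in $\omega$, and
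\begin{gather*}
P(z,s)=s^{2q}\,\pi(M/s)^2\det\big(zI-\bA(M/s)\big)
\end{gather*}
is a polynomial. Let
\begin{gather*}
\varphi(s)=\frac{1-\sqrt{1-s}}{1+\sqrt{1-s}},
\end{gather*}
which maps $\mathbb C\setminus[1,\infty)$ conformally onto the unit disc. The next lemma says that a fast method must encode the average curvature $\bar h$ at every frequency $z$ near $1$.

{\it Lemma 2}. If $0<|z-1|<1/T$, then $P(z,\cdot)$ has degree exactly $2q$, and one of its roots $s\notin[1,\infty)$ satisfies
\begin{gather*}
|\varphi(s)-\varphi(-M/\bar h)|\leq2\,(T|z-1|)^{1/(2q)}.
\end{gather*}

{\it Proof}: See Appendix.

We next describe what the anchor sees. On (\ref{test}), an ordinary agent of curvature $h$ is a linear system
\begin{gather*}
\xi_{t+1}=A_h\xi_t+B_hv_t,\qquad p_t=C_h\xi_t+E_hv_t.
\end{gather*}
Here $\xi\in\R^r$ is its state, and $p,v\in\R^k$ list the values that it submits and receives. The matrix $E_h$ is strictly lower triangular. The anchor's linear part has the same form, with matrices $A_l,B_l,C_l,E_l$ that depend on $\omega$. Put
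\begin{gather*}
\chi_h=\det(zI-A_h),\quad\Phi_h=C_h(zI-A_h)^{-1}B_h+E_h.
\end{gather*}
Write $\chi^i,\Phi^i$ for these quantities at agent $i$. In the joint equations for states and messages, the message block is unipotent. Taking Schur complements in both orders gives, for any real matrix $W$,
\begin{gather}
\det(zI-\bA)=\det\big(I-\text{diag}(\Phi^i)(W\otimes I_k)\big)\prod_i\chi^i.\label{char}
\end{gather}
For $\rho\in[0,1]$, suppressing the argument $z$, define
\begin{gather*}
\Psi_\rho=(1-\rho)\Phi_m+\rho\Phi_M,\quad\cD_\rho(\beta)=\det(I-\beta\Psi_\rho),\\
Y_\rho(\beta)=(I-\beta\Psi_\rho)^{-1}\Psi_\rho.
\end{gather*}
Apply (\ref{char}) to two ordinary agents, of curvatures $m$ and $M$, with weight matrix $\beta ww^\top$, where $w=(\sqrt{1-\rho},\sqrt\rho)^\top$. Since $\det(I-XY)=\det(I-YX)$, their characteristic polynomial is $\chi_m\chi_M\cD_\rho(\beta)$. It is monic in $z$ of degree $2r$. The case of one agent shows likewise that $\chi_m\cD_0(\beta)$ and $\chi_M\cD_1(\beta)$ are monic of degree $r$.

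From now on, let
\begin{gather}
Q=2q+2,\qquad N=Q(k+1),\qquad\alpha=\frac{\sigma}{64N^2}.\label{alpha}
\end{gather}
We construct networks in which the anchor is coupled to one mode spread over all agents (index $0$) and to $N$ modes concentrated on a few agents, which we call \emph{decoys}.

{\it Lemma 3}. Let $n\geq\alpha^{-2}$. Suppose that at least $n/4$ ordinary agents have each of the two curvatures, and that $n_M$ of them have curvature $M$. For $a\in[N]$, take any
\begin{gather*}
(\rho_a,\beta_a,\tau_a)\in[0,1]\times[0,k\alpha]\times[0,\alpha^2],
\end{gather*}
and put $c_a=\sqrt{\tau_a}/(1-\beta_a)$. Define $c_0>0$, $\rho_0$ and $\beta_0$ by
\begin{gather}
\begin{gathered}
\sum_{a=0}^Nc_a^2=n-1,\qquad\sum_{a=0}^Nc_a^2\rho_a=n_M,\\
\sum_{a=0}^Nc_a^2(1-\beta_a)=1,
\end{gathered}\label{sums}
\end{gather}
and put $\tau_0=c_0^2(1-\beta_0)^2$. Then $1-2/n\leq\beta_0\leq1$, $\tau_0\leq2/n$, and some $W$ satisfying Assumption 2 has the following properties.

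(a) If $\chi_m$, $\chi_M$ and $\cD_{\rho_a}(\beta_a)$, $0\leq a\leq N$, are nonzero at $z$, then $\det(zI-\bA(\omega))$ equals, up to a nonzero factor independent of $\omega$,
\begin{gather*}
\det\begin{bmatrix}zI-A_l&-B_l\Sigma\\-C_l&I-E_l\Sigma\end{bmatrix},\qquad\Sigma=\sum_{a=0}^N\tau_aY_{\rho_a}(\beta_a).
\end{gather*}

(b) If $\tau_a=0$ for some $a\in[N]$, then the roots of $\chi_m\chi_M\cD_{\rho_a}(\beta_a)$ are eigenvalues of $\bA(\omega)$.

{\it Proof}: See Appendix.

The composition of the network thus reaches the anchor only through a term of weight $O(1/n)$ in $\Sigma$. If $T$ is too small, the decoys can cancel this term exactly, in conflict with Lemma 2.

{\it Theorem 2}. There is $c>0$, depending only on $\kappa$ and $q$, such that a stationary method with time constant $T$ on every instance satisfies
\begin{align*}
T&\geq\frac cr\big(\alpha^{k+2}n\big)^{1/r}&&\text{if it is single-query},\\
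T&\geq\frac cr\big(\alpha^{k+2}n\big)^{1/(2r)}&&\text{in general},
\end{align*}
where $\alpha$ is given by (\ref{alpha}).

{\it Proof}: Since $T\geq1$, we may assume $n\geq\alpha^{-2}$.

{\it Step 1: compositions.} For $j\in[Q]$, let $n_j=\lceil n/4\rceil+j\lfloor n/(4Q)\rfloor$, and let $\bar n$ be the mean of these numbers. Network $j$ will have $n_M=n_j$, and hence average curvature $\bar h_j=m+(M-m)n_j/n$. Define
\begin{gather*}
\vartheta=Q\sum_{i=0}^k\frac{\alpha^2}{2(1-i\alpha)^2},\quad\rho^{(j)}=\frac{\bar n}{n-1}+\frac{n_j-\bar n}{n-1-\vartheta}.
\end{gather*}
We have $\vartheta\leq1$, $n/4\leq n_j\leq n/2+1$ and $|n_j-\bar n|\leq n/8$, so $\rho^{(j)}\in[0,1]$. The $\rho^{(j)}$ are at least $1/(8Q)$ apart, and
\begin{gather}
n_j=(n-1)\rho^{(j)}+\frac\vartheta Q\sum_{j'}\big(\rho^{(j')}-\rho^{(j)}\big).\label{comp}
\end{gather}
The $\bar h_j\in[m,M]$ are at least $(M-m)/(8Q)$ apart. We can therefore fix $c'\in(0,1)$, depending only on $\kappa$ and $q$, such that the points $\varphi(-M/\bar h_j)$ are more than $4(c')^{1/(2q)}$ apart.

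{\it Step 2: the frequency.} The polynomials $\chi_m\cD_0(1)$, $\chi_M\cD_1(1)$ and $\chi_m\chi_M\cD_{\rho^{(j)}}(1)$, $j\in[Q]$, have $2r(Q+1)$ roots in total. Hence some real $z\in(1,1+c'/T]$ has distance at least
\begin{gather*}
\delta=\frac{c'}{8r(Q+1)T}
\end{gather*}
from all of them. Fix this $z$. By Lemma 3(b) and (\ref{spec}), the roots of $\chi_m\chi_M\cD_\rho(i\alpha)$ lie in the closed unit disc for all $\rho\in[0,1]$ and $0\leq i\leq k$. Since $z>1$, it follows that $\chi_m$, $\chi_M$ (take $i=0$) and all $\cD_\rho(i\alpha)$ are nonzero at $z$. Since $z\leq2$, it also follows that
\begin{gather}
\Gamma_j:=\max_{0\leq i\leq k}\frac{|\cD_{\rho^{(j)}}(i\alpha)|}{|\cD_{\rho^{(j)}}(1)|}\leq(3/\delta)^{2r}\quad\text{for all }j.\label{gen}
\end{gather}

Now suppose that the method is single-query. The four possible queries return $hx$, $x/(1+ch)$, $v/(h+c)$ and $(cx-v)/(h+c)$. Each is a fixed linear form times a gain that depends on $h$. The matrices $\left[\begin{smallmatrix}A_h&B_h\\C_h&E_h\end{smallmatrix}\right]$ for $h=m$ and $h=M$ thus differ by rank at most one, and so do $\Phi_m$ and $\Phi_M$. Consequently $\cD_\rho(\beta)$ is affine in $\rho$. With $\Lambda=\max\{1/|\chi_m|,1/|\chi_M|\}$, the root locations give
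\begin{gather*}
|\cD_\rho(i\alpha)|\leq3^r\Lambda,\qquad\max\{|\cD_0(1)|,|\cD_1(1)|\}\geq\delta^r\Lambda.
\end{gather*}
If $|\cD_{\rho^{(j)}}(1)|<\delta^r\Lambda/(16Q)$ held for two indices $j$, linear extrapolation to $\rho=0$ and $\rho=1$ would contradict the second inequality. Hence
\begin{gather}
\Gamma_j\leq16Q(3/\delta)^r\quad\text{for at least $2q+1$ indices }j.\label{single}
\end{gather}

{\it Step 3: cancellation.} Call $j$ \emph{good} if $\Gamma_j\leq\alpha^{k+2}n/16$. For a good $j$, apply Lemma 3 with $n_M=n_j$ and with one decoy $(\rho^{(j')},i\alpha,\tau_{j'i})$ for each $j'\in[Q]$ and $0\leq i\leq k$. Set $\tau_{j'i}=\alpha^2/2$ for $j'\neq j$, and leave $(\tau_{ji})_i\in[0,\alpha^2]^{k+1}$ free. By (\ref{sums}) and (\ref{comp}),
\begin{gather*}
c_0^2(\rho_0-\rho^{(j)})=n_j-(n-1)\rho^{(j)}-\sum_{a\geq1}c_a^2(\rho_a-\rho^{(j)})=0.
\end{gather*}
Thus $\rho_0=\rho^{(j)}$ for all values of the free parameters, while $\beta_0$ and $\tau_0$ depend continuously on them. Abbreviate $\cD=\cD_{\rho^{(j)}}$ and $Y=Y_{\rho^{(j)}}$.

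Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $0,\alpha,\dots,k\alpha$. On $[0,1]$ we have $|\ell_i|\leq\alpha^{-k}$ and
\begin{gather*}
\sum_i|\ell_i'|\leq\sum_i\frac{k\,\alpha^{-k}}{i!\,(k-i)!}\leq4\alpha^{-k}.
\end{gather*}
Both $\cD$ and $\cD Y$ are polynomials in $\beta$ of degree at most $k$. Interpolating the first gives
\begin{gather*}
|\cD(\beta_0)-\cD(1)|\leq\tfrac2n\cdot4\alpha^{-k}\Gamma_j|\cD(1)|\leq\tfrac12|\cD(1)|.
\end{gather*}
Interpolating the second gives
\begin{gather*}
\tau_0Y(\beta_0)=\sum_{i=0}^kb_iY(i\alpha),\qquad b_i=\tau_0\ell_i(\beta_0)\frac{\cD(i\alpha)}{\cD(\beta_0)},
\end{gather*}
where the $b_i$ are real and $|b_i|\leq\frac2n\alpha^{-k}\cdot2\Gamma_j\leq\alpha^2/4$. The map $(\tau_{ji})_i\mapsto(\alpha^2/2-b_i)_i$ is therefore a continuous self-map of $[0,\alpha^2]^{k+1}$. By Brouwer's theorem it has a fixed point, at which
\begin{gather*}
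\Sigma=\frac{\alpha^2}2\sum_{j'=1}^Q\sum_{i=0}^kY_{\rho^{(j')}}(i\alpha).
\end{gather*}
This matrix does not depend on $j$.

{\it Step 4: counting roots.} By Lemma 3(a), the networks built for the good indices share the same polynomial $P(z,\cdot)$, up to nonzero factors. By Lemma 2 and the choice of $c'$, this polynomial has a different root for each good index. Its degree is $2q$, so at most $2q$ indices are good. From (\ref{gen}) we conclude that $(3/\delta)^{2r}>\alpha^{k+2}n/16$. For single-query methods, (\ref{single}) gives $16Q(3/\delta)^r>\alpha^{k+2}n/16$. Substituting the value of $\delta$ proves both bounds. \QEDB

{\it Corollary 1}. Fix $\kappa$, $\sigma$ and $q$.

(i) For fixed $k\geq r\geq2$, the best time constant that a single-query method can guarantee on all instances is $\Theta(n^{1/r})$.

(ii) Among stationary methods with $k=r$, the least memory $r$ that permits time constant $(\log n)^2$ on all instances is $\Theta(\log n/\log\log n)$.

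{\it Proof}: Part (i) combines the two theorems. For (ii), Theorem 1 with $r=\lceil\log n/\log\log n\rceil$ gives $T=o((\log n)^2)$. Conversely, Theorem 2 with $k=r$ gives $n^{1/(2r)}\leq T(2r)^{O(1)}$. If $r\leq\log n$ and $T=(\log n)^2$, taking logarithms yields $\log n=O(r\log\log n)$. \QEDB

\section{CONCLUSIONS}
Keeping the regularizer at one agent slows every stationary method with bounded resources by a power of $n$. For single-query methods the exponent is exactly $1/r$. The $\sqrt n$ barrier of DN-ADMM therefore applies to all single-query methods that store two vectors, and a third vector breaks it. The hard regularizers are quadratic, so the cause is that one agent holds a term as large as all the others together.

The lower bound uses dense weighted networks and a program that is not tailored to $W$. It does not apply to routing along a spanning tree or to time-varying programs. For methods with several queries, the optimal exponent is only located between $1/(2r)$ and $1/r$. Algorithm 1 requires the anchor to know $n$, and we do not claim that its dependence on $\kappa$ and $\gamma$ is optimal.

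\appendix
\noindent\textbf{A. Proof of Proposition 1}\\
Take $d=1$ and $f^i=\frac h2x^2$. In case A, let $h=m$, $g=0$ and $Z=L/\mu$. In case B, let $h=M$, let $g$ be the indicator of $\{0\}$, and let $Z=L_g/\mu$. Substituting $x_t=(1-u)^tv$ shows that $1-u$ is an eigenvalue of the iteration whenever $0<u<1$ and the symmetric matrix
\begin{gather*}
\mathcal M(u)=hI-u\hat H-(1/u-2)Z
\end{gather*}
is singular. Put $\delta=1/T_0\leq1/2$. By (\ref{spec}), it suffices to rule out that $\mathcal M(u)$ is nonsingular on $(0,\delta]$ in both cases.

For $0\leq s<1$,
\begin{gather*}
\max\Big\{1-s,\frac1{K+1}\Big\}\leq\Big(\sum_{j=0}^Ks^j\Big)^{-1}\leq1-s+\frac s{K+1}.
\end{gather*}
Apply this to $D^{-1/2}(D-H)D^{-1/2}$, noting that $0\preceq D-H\preceq\frac{2\Delta}\mu I\preceq D$. With $b=\epsilon+\frac{2\Delta}{\mu(K+1)}$, we obtain
\begin{gather*}
\tfrac b2I\preceq\hat H\preceq(h+b)I+\tfrac1\mu L_g.
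\end{gather*}
In case A, $\one^\top\mathcal M(u)\one>0$ for small $u$. Hence $\mathcal M(\delta)$ has a positive eigenvalue, which forces $\delta b<2m$. In case B, $\mathcal M(u)\prec0$ for small $u$, and hence for $u=\delta/8$. Testing with an eigenvector for $\lambda_{\min}$ gives
\begin{gather*}
0>M-\frac\delta8(M+b)-\frac{8\lambda_{\min}}{\mu\delta}\geq\frac M2-\frac{8\lambda_{\min}}{\mu\delta}.
\end{gather*}
Combining the two cases,
\begin{gather*}
\frac{(K+1)\lambda_{\min}}{2\Delta}\geq\frac{\lambda_{\min}}{\mu b}>\frac{\kappa\delta^2}{32}.
\end{gather*}
The outer terms are equal by the definition of $T_0$, a contradiction. \QEDB

\noindent\textbf{B. Proof of Lemma 1}\\
An operator $\sum_jX_j\opb^j$ has gain at most $\sum_j\|X_j\|\lambda^{-j}$ in the norm $\wn{\cdot}$. Since $1-\lambda\leq\zeta/(2r)\leq\gamma/r$, we get $\wn{\opR}\leq2/\gamma$, and both $\opS$ and $\opb\opS$ have gain at most $(1-\frac1{2r})^{-1}$. In particular, $\wn{\opS^j}\leq2$ for $j\leq r$. We also have
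\begin{gather*}
\opS\opd=\zeta(1-\opb\opS),\qquad1-\opS^{r-1}=\frac{1-\zeta}\zeta\sum_{j=1}^{r-1}\opS^j\opd.
\end{gather*}
The first identity gives $\wn{\opR\opS\opd}\leq6\zeta/\gamma=1/\nu$.

Initial values contribute sequences that decay like $\sigma^t$ or $(1-\zeta)^t$. Their weighted norms are bounded uniformly in $t_1$, and remain so after passing through operators of finite gain. We absorb them into $C$. Put $y_t=\nabla F(\one\theta_t)$ and $w_t=\nabla F(x_t)-y_t$. By (\ref{filter}), up to these contributions,
\begin{align*}
x-\one\theta&=n\opR e^l\opd\theta,\\
\varepsilon&=(\opS^{r-1}-1)\bar y+\opS^{r-1}\bar w\\
&\quad+(e^l)^\top(\opR\opS\opd)^{r-1}w+(e^l)^\top(\opR\opS\opd)^{r-2}\opR\opS\,\opd y.
\end{align*}
We bound the four terms, up to additive constants, by multiples of $U=\nu M\wn{\opd\theta}/\gamma$.

The first is at most $\frac{2(r-1)}\zeta M\wn{\opd\theta}=12(r-1)U$.

For the second, use $\|\bar w_t\|\leq\frac Mn\sum_i\|x_t^i-\theta_t\|$. Since $W$ is stochastic and $2/r\leq1$,
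\begin{align*}
\|(W^j-J)e^l\|_1&\leq\min\{2,\sqrt n\sigma^j\}\\
&\leq2(\sqrt n\sigma^j)^{2/r}\leq2\nu(1-2\gamma/r)^j.
\end{align*}
The sum of these bounds against $\lambda^{-j}$ is at most $2\nu r/\gamma$. Hence the second term is at most $4rU$.

The third is at most $\nu^{1-r}\cdot\frac{2nM}\gamma\wn{\opd\theta}=2U$.

The fourth is at most $\nu^{2-r}\cdot\frac4\gamma\sqrt nM\wn{\opd\theta}=4\nu^{1-r/2}U\leq4U$.

The total is at most $16rU=G\wn{\opd\theta}$. \QEDB

\noindent\textbf{C. Proof of Lemma 2}\\
By (\ref{spec}) and continuity of eigenvalues, the algebraic multiplicity $j_0$ of the eigenvalue $1$ of $\bA(\omega)$ is the same for all $\omega\geq0$. Put
\begin{gather*}
X(z,\omega)=\det(zI-\bA(\omega))/(z-1)^{j_0}.
\end{gather*}
Then $\pi X$ is a polynomial in $(z,\omega)$, and it does not vanish when $|z-1|<1/T$ and $\omega\geq0$.

We claim that $\pi^2X$ vanishes at $(1,-\bar h)$. For $\omega\geq0$, write the iteration as $\Xi_{t+1}=\bA\Xi_t+\mathbf f$ and start from zero. Since $\bA^t\mathbf f=\Xi_{t+1}-\Xi_t\to0$, both $\mathbf f$ and $\Xi_\infty$ lie in the stable subspace of $\bA$, which $X(\bA,\omega)$ annihilates. Let $X_1(z,\omega)=(X(1,\omega)-X(z,\omega))/(1-z)$. From $(I-\bA)\Xi_\infty=\mathbf f$ we get
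\begin{gather*}
X(1,\omega)\,\Xi_\infty=X_1(\bA,\omega)\,\mathbf f.
\end{gather*}
The right side is polynomial in the $q$ gains, as are the coefficients of the affine map from the state to $x^l$. The limit of $x^l_t$ is $1/(n(\bar h+\omega))$. Hence the rational function $X(1,\omega)/(\bar h+\omega)$ has poles only at zeros of $\pi$. Either $\pi(-\bar h)=0$ or $X(1,-\bar h)=0$, and the claim follows in both cases.

Now let $P_0(z,s)=P(z,s)/(z-1)^{j_0}$. For $|z-1|<1/T$, its coefficient of $s^{2q}$ is $X(z,0)\neq0$, and its roots $s_1(z),\dots,s_{2q}(z)$ avoid $(0,\infty)$. The function
\begin{gather*}
\mathcal B(z)=\prod_{j=1}^{2q}\frac{\varphi(s_j(z))-\varphi(-M/\bar h)}2
\end{gather*}
is holomorphic on this disc, being the determinant of a holomorphic function of the companion matrix of $P_0(z,\cdot)$. It is bounded by $1$, and $\mathcal B(1)=0$ by the claim. The Schwarz lemma gives $|\mathcal B(z)|\leq T|z-1|$, so the smallest factor satisfies the stated bound. \QEDB

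\noindent\textbf{D. Proof of Lemma 3}\\
For $a\geq1$ we have $c_a\leq2\alpha$, so $\sum_{a\geq1}c_a^2\leq1/2$. Hence $n/2\leq c_0^2\leq n$, $\frac1{2n}\leq1-\beta_0\leq\frac2n$ and $\tau_0\leq2/n$.

{\it Construction.} Let $b=\lfloor n/(4N)\rfloor$. Give each decoy a group of $b$ ordinary agents of curvature $m$ and a group of $b$ of curvature $M$, all groups being disjoint. For $s\in[0,1]$, the vector
\begin{gather*}
v(s)=\frac sb\one+\sqrt{1-\frac{s^2}b}\;\frac{be^1-\one}{\sqrt{b(b-1)}}\in\R^b
\end{gather*}
has norm $1$, sum $s$, and entries in $[-8N/n,1]$. For $a\in[N]$, let $u_a\in\R^n$ equal $\sqrt{1-\rho_a}\,v(c_a\sqrt{1-\rho_a})$ on the first group, $\sqrt{\rho_a}\,v(c_a\sqrt{\rho_a})$ on the second, and zero elsewhere. Define $u_0$ by
\begin{gather}
\one=e^l+\sum_{a=0}^Nc_au_a.\label{decomp}
\end{gather}
On the agents of curvature $M$, the vector $u_a$ with $a\geq1$ has squared norm $\rho_a$ and sum $c_a\rho_a$. It follows that the restrictions of $u_0,\dots,u_N$ to these agents are pairwise orthogonal. By (\ref{sums}), their squared norms are $\rho_0,\dots,\rho_N$. The same holds on the ordinary agents of curvature $m$, with $1-\rho_a$ in place of $\rho_a$. In particular, $U=[e^l,u_0,\dots,u_N]$ has orthonormal columns. Set
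\begin{gather*}
W=\sum_{a=0}^N\Big(\beta_au_au_a^\top+\sqrt{\tau_a}\big(u_a(e^l)^\top+e^lu_a^\top\big)\Big).
\end{gather*}

{\it Assumption 2.} Since $\sqrt{\tau_a}=(1-\beta_a)c_a$, equations (\ref{sums}) and (\ref{decomp}) give $W\one=\one$. The entries of $c_0u_0$ at ordinary agents are at least $1-2\alpha\geq1/2$. The term $a=0$ therefore contributes at least $1/(8n)$ to every entry of $W$ other than $W^{ll}=0$. At most one decoy contributes to each entry, and its contribution is at least $-8kN\alpha/n\geq-1/(8n)$. Thus $W$ is nonnegative. Moreover,
\begin{gather*}
\|W-\beta_0u_0u_0^\top\|\leq k\alpha+\sqrt{N\alpha^2+2/n}\leq\sigma.
\end{gather*}
By interlacing, all eigenvalues of $W$ but the largest lie in $[-\sigma,\sigma]$. Since $W\one=\one$, this means $\|W-J\|\leq\sigma$.

{\it Part (a).} Write $W=U\Omega U^\top$. The orthogonality within each curvature class gives
\begin{gather*}
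(U\otimes I)^\top\text{diag}(\Phi^i)(U\otimes I)=\text{diag}(\Phi^l,\Psi_{\rho_0},\dots,\Psi_{\rho_N}).
\end{gather*}
Hence the determinant on the right of (\ref{char}) equals
\begin{gather*}
\det\big(I-\text{diag}(\Phi^l,\Psi_{\rho_0},\dots,\Psi_{\rho_N})(\Omega\otimes I)\big).
\end{gather*}
The matrix $\Omega$ has diagonal $(0,\beta_0,\dots,\beta_N)$. Its only other nonzero entries are the $\sqrt{\tau_a}$ in the first row and column. A Schur complement now yields
\begin{gather*}
\det(zI-\bA)=\chi^l\det(I-\Phi^l\Sigma)\prod_{i\neq l}\chi^i\prod_{a=0}^N\cD_{\rho_a}(\beta_a).
\end{gather*}
The two products are nonzero and independent of $\omega$, and $\chi^l\det(I-\Phi^l\Sigma)$ is the determinant in (a). By continuity in $z$, the conclusion also holds when $z$ is an eigenvalue of $A_l$.

{\it Part (b).} If $\tau_a=0$, then $c_a=0$ and $u_0$ is constant on the two groups of decoy $a$. Let $v,v'\in\R^n$ be the copies of $v(0)$ on these groups. They are orthogonal to $e^l$ and to all $u_{a'}$ with $a'\neq a$. Thus $W$ preserves their span and acts on it as $\beta_aww^\top$, where $w=(\sqrt{1-\rho_a},\sqrt{\rho_a})^\top$. Agents within a group have identical matrices, so the states $v\otimes\xi+v'\otimes\xi'$ form an invariant subspace of $\bA(\omega)$. The characteristic polynomial on this subspace is $\chi_m\chi_M\cD_{\rho_a}(\beta_a)$. \QEDB

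\end{document}
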